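# Sequential Lindahl Pricing for Cross-Silo Federated Learning with Independent Private Types: A Worst-Case Perspective

Claude

*Autonomous unpublished manuscript*

***Abstract*—In cross-silo federated learning (FL), $N$ organizations must finance a public good whose valuations and costs are private. We study a one-pass mechanism in which the organizations announce Lindahl prices in turn and the last one chooses the training plan. The mechanism is budget balanced and interim individually rational, and the server needs no prior. Let $\Delta$ bound the ratio between the maximum of the optimal welfare and its mean conditional on being positive. For independent, arbitrary valuations over finitely many separately priced plans, we determine the exact fraction of the optimal welfare guaranteed in every equilibrium. It is $\Delta e^{-\lambda}$, where a Poisson variable with mean $\lambda$ is below $N$ with probability $1/\Delta$. In the FL model of Tang and Wong with independent log-concave priors, the guarantee is $e^{-N-O(\sqrt{N\ln N})}$, and no individually rational, budget balanced mechanism has a better worst-case exponential rate. For a binary decision and fixed $N$, with $\Delta$ measured by second moments, a random order reduces the worst-case loss factor from $\Theta((\ln\Delta)^{N-1})$ to $\Theta((\ln\Delta)^{\lfloor (N-1)/2\rfloor})$. No choice of order improves this exponent, which is the honest-majority threshold of secure multiparty computation. We prove that equilibria exist for scalar types and for finitely supported priors.**

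***Index Terms*—Federated learning, public goods, Lindahl prices, private information, price of anarchy, secure multiparty computation.**

## I. Introduction

### A. Background and Motivation

In cross-silo federated learning (FL), several organizations train a model that all of them can use. Tang and Wong [1] observed that training is therefore a public good. They proposed a mechanism with personalized (Lindahl) prices, of the form introduced by Walker [2]. When the organizations know each other's valuations and costs, its Nash equilibria are efficient, individually rational, and budget balanced. For the case of private information, they gave a distributed algorithm that reaches the same outcome if every organization follows the prescribed updates.

An organization may, however, run such an algorithm with a false valuation. This difficulty cannot be designed away. Myerson and Satterthwaite [3] showed that the three properties are incompatible under private information, and Mailath and Postlewaite [4] showed that public good provision can collapse in large groups. The question left open by [1] is thus quantitative: how much welfare can a distributed pricing procedure secure when the organizations manipulate it?

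Much is known for two sides. Deng *et al.* [5] proved that letting a random party make a take-it-or-leave-it offer secures a constant fraction of the optimal gains from trade. Fei [6] improved the constant, and Bei *et al.* [7] obtained the tight constant $1/e$ in matching markets. Liu *et al.* [8] proved that the best prior-dependent mechanism secures one half. That result was extended to matching markets in [9] and to multidimensional types by Bergemann *et al.* [10]. In all these works, a trade needs the consent of two parties. Synchronous training needs the consent of $N$.

The natural $N$-party version of an offer is a chain of offers. Varian [11] studied sequential contributions to a public good. Successive markups go back to Spengler [12], and McAfee and McMillan [13] showed how information rents accumulate in a hierarchy. Two issues complicate a worst-case analysis of such a chain. First, each organization faces a demand created by the strategic behavior of its successors, and this demand need not inherit any regularity from their priors. Second, a demand that carries more surplus can yield less profit, so profit bounds cannot simply be composed along the chain.

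### B. Solution and Contributions

We analyze a chain in which each organization acts once. Types are independent across organizations, and each organization knows the priors of its successors. Our contributions are as follows.

- *Exact Welfare Guarantee:* When the optimal welfare is bounded and every plan has its own price, we determine the worst-case equilibrium welfare for every $N$ and every spread $\Delta$ (Theorem 1). Types may be multidimensional, and no convexity is needed. For $N=2$, the formula is the known worst-case share of a monopolist's profit in the surplus (see Neeman [14]).
- *Optimal Exponential Rate:* In the FL model of [1] with log-concave priors, every equilibrium attains a fraction $e^{-N-O(\sqrt{N\ln N})}$ of the optimum (Corollary 1). A standard calculation shows that no individually rational, budget balanced mechanism can guarantee more than $Ne^{1-N}$ (Proposition 3).
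- *The Value of the Order:* For a binary decision and fixed $N$, a fixed order loses $N-1$ logarithmic factors in the second-moment spread. A random order, and even the best order for the given priors, loses exactly $\lfloor (N-1)/2\rfloor$ of them in the worst case (Theorem 2). This recovers the constant guarantee of [5] at $N=2$ and shows that chains of offers have no such guarantee for any $N\ge3$. The hard instances encode a secure multiparty computation in independent scalar valuations.

Section II gives the model, and Section III presents the mechanism and its guarantee. Section IV studies the order. Section V compares the guarantee with that of arbitrary mechanisms, and Section VI concludes. We write $x^+=\max\{x,0\}$ and use $\partial H$ for the subdifferential of a convex function $H$.

## II. System Model

### A. FL Model

There are $N\ge2$ organizations, indexed by $1,\dots,N$. In the model of [1], training for $r$ rounds improves the precision by

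$$g(r)=\frac{\epsilon_0}{\epsilon_1}-\frac{\epsilon_0}{\epsilon_1+Kr},$$

where $\epsilon_0,\epsilon_1,K>0$ are public. To meet a deadline $T$, organization $n$ needs the processing capacity $f_n(r)=A_nr/(T-T_nr)$. Here $A_n$ and $T_n$ are its public workload and communication time per round. Its utility is $u_ng(r)$, and its cost is

$$C_n(r)=C_n^{\rm comm}r+C_n^{\rm invt}f_n(r)+C_n^{\rm comp}A_nf_n(r)^2r .$$

The valuation $u_n$ and the three cost coefficients are nonnegative. We take $r$ to be an integer with $0\le r<\min_nT/T_n$.

### B. Payoff of the Organizations

We work in a more general model. Let $\mathcal R$ be a finite set of training plans that contains the null plan $0$. Plan $r$ has a public feature vector $q(r)\in\mathbb R^d$. With monetary transfer $m_n$, organization $n$ has payoff

$$v_n\cdot q(r)-c_n(r)+m_n .$$

The function $c_n$ is public, and $q(0)=0$ and $c_n(0)=0$. The private types $v_n\in\mathbb R^d$ are independent and integrable. The coordinates of one type may be correlated. We assume that some $b\in\mathbb R^d$ and $\kappa\ge1$ satisfy

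$$1\le b\cdot q(r)\le\kappa,\qquad r\ne0. \tag{1}$$

When $d=1$, we choose signs so that $b>0$. Three cases are of interest.

1) *Arbitrary valuations:* The vectors $q(r)$, $r\neq0$, are distinct standard basis vectors. A type lists the net benefit of every plan, and $\kappa=1$. This case allows plans in which different organizations train for different numbers of rounds.

2) *The FL model:* If only $u_n$ is private, take $d=1$, $q(r)=g(r)/g(1)$, and $c_n=C_n$. If the cost coefficients are also private, append the features $r$, $f_j(r)$, and $f_j(r)^2r$ for $j=1,\dots,N$, and take $c_n=0$. In both cases, (1) holds with $b$ the first basis vector and $\kappa=1+\epsilon_1/K$.

3) *The binary model:* Here $\mathcal R=\{0,1\}$, $d=1$, $q(1)=1$, $c_n=0$, and $b=\kappa=1$. The type is the net benefit of training and may be negative.

### C. Problem Formulation

Let $C(r)=\sum_nc_n(r)$. The social welfare of plan $r$ is $V(r)=\sum_nv_n\cdot q(r)-C(r)$. Define

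$$W=\max_{r\in\mathcal R}V(r)\ge0,\qquad \mathrm{OPT}=\mathbb E[W],\qquad p=\Pr(W>0).$$

We assume that $p>0$. Let $\mathrm{SW}$ denote the expected welfare in an equilibrium. We seek the following counterparts of the properties in [1].

- P1 *Approximate efficiency:* $\mathrm{SW}/\mathrm{OPT}$ is bounded below in every equilibrium.
- P2 *Interim individual rationality:* Every type has a nonnegative expected payoff.
- P3 *Budget balance:* The transfers sum to zero in every play.

We use two measures of the *spread* of the optimal welfare:

$$\Delta_\infty=\frac{p\,\operatorname{ess\,sup}W}{\mathrm{OPT}},\qquad \Delta_2=\frac{p\,\mathbb E[W^2]}{\mathrm{OPT}^2}.$$

They satisfy $1\le\Delta_2\le\Delta_\infty$. Both depend only on the law of $W$ given $W>0$.

## III. Incentive Mechanism Design

### A. Incentive Mechanism

**Mechanism 1** (Sequential Lindahl Pricing)**.** *The server announces an order, which we label $1,\dots,N$, and sets $z_0=0$.*

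- *For $n=1,\dots,N-1$, organization $n$ announces a price vector $\pi_n\in\mathbb R^d$, and the running sum becomes $z_n=z_{n-1}+\pi_n$. It may attach a note that does not enter any payoff.*
- *Organization $N$ chooses a plan $r\in\mathcal R$.*
- *The transfers are $m_n=c_n(r)-\pi_n\cdot q(r)$ for $n<N$, and $m_N=-\sum_{n<N}m_n$.*

Organization $n<N$ thus has payoff $(v_n-\pi_n)\cdot q(r)$, and organization $N$ has payoff $(z_{N-1}+v_N)\cdot q(r)-C(r)$. Nobody is excluded from the trained model, and free riding by announcing a zero price is a legal move. The notes serve only to coordinate tie-breaking.

### B. Analysis of the Strategies of the Organizations

*1) Game of the Organizations:* A strategy maps the public history and the organization's own type to a possibly random action. Beliefs about earlier types do not affect any payoff, so perfect Bayesian equilibrium takes a simple form.

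**Definition 1** (Equilibrium)**.** *A strategy profile is an equilibrium if, after every history, every type of the moving organization maximizes its expected payoff given the strategies and priors of its successors.*

For a convex function $H$, define the monopoly operator

$$\mathcal MH(y)=\sup\{(y-z)\cdot x:\ z\in\mathbb R^d,\ x\in\partial H(z)\}.$$

Then define, backward in $n$,

$$G_N(y)=\max_{r}\{y\cdot q(r)-C(r)\},\qquad H_n(z)=\mathbb E[G_n(z+v_n)],\qquad G_{n}=\mathcal MH_{n+1}. \tag{2}$$

**Lemma 1** (Equilibrium Payoffs)**.** *The functions in (2) are convex and Lipschitz, and $0\le G_n\le H_{n+1}$ for $n<N$. Consider any equilibrium and any history at which organization $n$ moves with running sum $z$. Type $v_n$ has expected payoff $G_n(z+v_n)$. The expectation of $q(r)$ at that history, averaged also over $v_n$, lies in $\partial H_n(z)$. Moreover, $\mathrm{SW}\ge\Pi\triangleq H_1(0)$.*

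**Proposition 1** (Existence)**.** *An equilibrium exists if $d=1$ or if all priors have finite support.*

Both proofs are in Appendix A. We do not prove existence in the remaining cases. There, our guarantees apply to every equilibrium that exists.

*2) Properties of the Equilibria:* Two of the three properties follow directly.

**Proposition 2** (Individual Rationality and Budget Balance)**.** *Every equilibrium satisfies P2 and P3. If $d=1$, every realized payoff is almost surely nonnegative.*

P3 holds by construction, and P2 holds because $G_n\ge0$. Organization $N$ can always choose the null plan. If $d=1$, then $q\ge0$, so a price $\pi_n>v_n$ can be optimal only if it almost surely leads to $r=0$.

To study efficiency, we reduce (2) to one dimension. For $t\ge0$ and $u>0$, let

$$h_n(t)=\mathbb E[G_n(v_1+\dots+v_n-tb)],\qquad \Phi_n(u)=\inf_{t\ge0}\{ut+h_n(t)\}.$$

Intuitively, $h_n(t)$ is the payoff that the first $n$ organizations would obtain if they merged and paid a fee $t\,b\cdot q(r)$. In particular, $h_1(0)=\Pi$ and $h_N(0)=\mathrm{OPT}$. Although $\mathcal M$ is not monotone, the transforms $\Phi_n$ obey a monotone linear inequality, which involves Hardy's averaging operator.

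**Lemma 2** (Averaging Inequality)**.** *For $1\le k\le N-1$ and $u>0$,*

$$\Phi_{k+1}(u)\le\int_0^\infty\Phi_1(ue^{-s})\frac{s^{k-1}}{(k-1)!}\,ds. \tag{3}$$

*In addition, $\Pi\le\mathrm{OPT}\le\Phi_N(\kappa p)$, and*

$$\Phi_1(u)\le\min\Big\{\Pi,\ \inf_{t\ge0}\big(ut+\mathbb E[(W-t)^+]\big)\Big\}. \tag{4}$$

The proof is in Appendix B. To state the guarantee, let

$$Q_k(\lambda)=e^{-\lambda}\sum_{j=0}^{k-1}\frac{\lambda^j}{j!}=\int_\lambda^\infty e^{-s}\frac{s^{k-1}}{(k-1)!}\,ds .$$

For $\Delta\ge1$, let $\lambda_k(\Delta)\ge 0$ be the unique solution of $Q_k(\lambda)=1/\Delta$, and define

$$\rho_k(\Delta)=\Delta e^{-\lambda_k(\Delta)}=\Bigg(\sum_{j=0}^{k-1}\frac{\lambda_k(\Delta)^j}{j!}\Bigg)^{-1}.$$

**Theorem 1** (Exact Welfare Guarantee)**.** *Let $N\ge2$ and $\Delta\ge1$.*

*(a) If the types are independent and $\Delta_\infty\le\Delta$, then under every order, every equilibrium satisfies $\mathrm{SW}\ge\rho_N(\kappa\Delta)\,\mathrm{OPT}$.*

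*(b) For every fixed order and every $\varepsilon>0$, there is a binary instance with $\Delta_\infty\le\Delta$ in which every equilibrium satisfies $\mathrm{SW}\le(\rho_N(\Delta)+\varepsilon)\,\mathrm{OPT}$.*

The proof is in Appendix C. For arbitrary valuations, we have $\kappa=1$, so the worst case under a fixed order is exactly $\rho_N(\Delta)$. It does not depend on the number of plans. Under complete information, $\Delta=1$, and the guarantee is full efficiency.

The gamma tail bound $Q_k(k+\sqrt{2kx}+x)\le e^{-x}$ for $x\ge0$ [15, Section 2.4] gives the first of the following estimates. The second follows from $\lambda_k(\Delta)\sim\ln\Delta$.

$$\rho_k(\Delta)\ge e^{-k-\sqrt{2k\ln\Delta}},\qquad \rho_k(\Delta)\sim\frac{(k-1)!}{(\ln\Delta)^{k-1}}\quad(k\text{ fixed},\ \Delta\to\infty). \tag{5}$$

Lemma 2 also covers unbounded priors.

**Corollary 1** (Cross-Silo FL)**.** *Consider the FL model, with public or private cost coefficients. Suppose that the private parameter vectors are independent across organizations and that each has a log-concave distribution. Then every equilibrium satisfies*

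$$\frac{\mathrm{SW}}{\mathrm{OPT}}\ge\frac12\rho_N(2\kappa^2N)\ge\frac12e^{-N-\sqrt{2N\ln(2\kappa^2N)}},\qquad \kappa=1+\frac{\epsilon_1}{K}.$$

The proof is in Appendix D. The truncated normal valuations used in [1] are log-concave, and the parameters used there give $\kappa<2$.

## IV. Order Design

In the instance of Theorem 1(b), the only informed organization moves last. Moving it first would restore efficiency. With two organizations and a binary decision, one of the two orders is always good [5]. We now determine how much the order can achieve for general $N$.

**Theorem 2** (Honest-Majority Threshold)**.** *Consider the binary model with independent types. Fix $N\ge2$, and let $\tau=\lfloor (N-1)/2\rfloor$.*

*(a) There is a constant $\gamma_N>0$ such that the following holds whenever $\Delta\ge2$ and $\Delta_2\le\Delta$. Under every order, every equilibrium has $\mathrm{SW}\ge\gamma_N(\ln\Delta)^{-(N-1)}\,\mathrm{OPT}$. Under a uniformly random order, whichever equilibria are played, the expected welfare is at least $\gamma_N(\ln\Delta)^{-\tau}\,\mathrm{OPT}$.*

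*(b) For every $\Delta>1$ and $\varepsilon>0$, there are finitely supported priors with $\Delta_2\le\Delta$ for which every equilibrium under every order has $\mathrm{SW}\le(\rho_{\tau+1}(\Delta)+\varepsilon)\,\mathrm{OPT}$.*

By (5) and Theorem 1(b), both exponents in part (a) are tight. We outline the two arguments below and give the proofs in Appendices E and F.

### A. Finding a Good Order

Let $X$ be a random variable in $[-\infty,\infty)$ with $\mathbb E[X^+]<\infty$, and let $H(y)=\mathbb E[(y+X)^+]$. Then

$$\mathcal MH(y)=\sup_{z\le y}\,(y-z)\Pr(X\ge-z). \tag{6}$$

This function is convex, has slopes in $[0,1]$, and vanishes at $-\infty$. It therefore equals $\mathbb E[(y+X^\circ)^+]$ for a random variable $X^\circ$, which has the law of the ironed virtual value of $X$ [16]. We always take $X^\circ$ independent of the other variables. The next lemma is a form of the theorem of Deng *et al.* [5].

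**Lemma 3** (Two Parties)**.** *For independent $X$ and $Y$ as above,*

$$\mathbb E[(X+Y)^+]\le2\,\mathbb E[(X+Y^\circ)^+]+4\,\mathbb E[(X^\circ+Y)^+].$$

We grow two disjoint chains of organizations. By Lemma 3, one of them can always absorb another markup at a constant loss. Before the organizations run out, one chain has absorbed $\lfloor N/2\rfloor$ markups. We place that chain last and apply Lemma 2 to the remaining $\tau$ markups.

### B. Hiding the Welfare from Every Minority

For part (b), we need independent types for which no $\tau$ organizations can tell how large the welfare is, given that it is positive. We use the following theorem of Ben-Or *et al.* [17]. A complete proof appears in [18].

**Fact 1** (Secure Computation)**.** *Suppose that $2\tau+1$ parties have inputs from finite sets and are linked by pairwise channels. Any function that assigns an output to each party can be computed exactly by a finite protocol in which the parties use independent, uniform, finite random tapes. The protocol can be chosen so that, for any set of at most $\tau$ parties, the law of their joint views given all inputs depends only on their own inputs and outputs. A party's view consists of its input, its tape, and the messages it receives.*

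We let each type encode a view and draw the views independently. The types are arranged so that essentially all the welfare comes from profiles whose views form an execution of the protocol. On those profiles, the welfare is the secret that the protocol protects. Under every order, the first $\tau$ organizations then price without knowing it.

## V. Performance Evaluation

Table I lists the worst-case fractions from Theorem 1.

**TABLE I.** Values of $\rho_N(\Delta)$

| | $N=2$ | $N=3$ | $N=5$ | $N=10$ |
|---|---|---|---|---|
| $\Delta=10/9$ | 0.65 | 0.37 | 0.098 | $2.2\times10^{-3}$ |
| $\Delta=2$ | 0.37 | 0.14 | 0.019 | $1.3\times10^{-4}$ |
| $\Delta=10$ | 0.20 | 0.049 | 0.0034 | $6.8\times10^{-6}$ |

The fractions decay exponentially in $N$. In the FL model, such decay is unavoidable. The following benchmark is the $N$-party form of the $2/e$ example of Blumrosen and Mizrahi [19].

**Proposition 3** (Limit of All Mechanisms)**.** *Consider the FL model with public costs, and suppose that $s_0\triangleq\min_{r\ge1}C(r)/g(r)>0$. Let the valuations be independent and exponential with mean $\mu$. Any Bayesian Nash equilibrium of any mechanism that satisfies P2 and P3 has*

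$$\mathrm{SW}\le Ne^{1-N}\big(1+(N-1)\mu/s_0\big)^{N-1}\,\mathrm{OPT}.$$

The proof is in Appendix G. The factor tends to $Ne^{1-N}<1$ as $\mu\to0$. Hence, an algorithm that is efficient, individually rational, and budget balanced when obeyed cannot make obedience an equilibrium for all priors. Since exponential priors are log-concave, Corollary 1 has the optimal exponential rate, even among mechanisms that know the priors and select their own equilibrium.

## VI. Conclusion

We analyzed one-pass Lindahl pricing among strategic organizations with independent private types. For arbitrary valuations of bounded spread, we found its exact worst-case welfare. For cross-silo FL with log-concave priors, it attains the best possible exponential rate. For a binary decision, the best order removes all but $\lfloor (N-1)/2\rfloor$ logarithmic factors, and secure computation shows that those factors remain. Two questions are left open. One is the effect of the order under multidimensional types. The other is whether simultaneous bidding with rebates always has an equilibrium whose guarantee is independent of the spread.

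## Appendix

### A. Proof for Lemma 1 and Proposition 1

*1) Lemma 1:* The function $G_N$ is convex, nonnegative, and Lipschitz with constant $\max_r\|q(r)\|$. Suppose that $H_{n+1}$ has these properties. For $x\in\partial H_{n+1}(z)$,

$$(y-z)\cdot x\le H_{n+1}(y)-H_{n+1}(z)\le H_{n+1}(y),$$

and $z=y$ gives the value zero. Hence $0\le G_n\le H_{n+1}$. As a supremum of affine functions with bounded slopes, $G_n$ has the same three properties, and so does $H_n$.

Fix a history at which organization $n$ moves with running sum $z$. We prove the claims by backward induction, together with

$$\mathbb E\Big[\Big(z+\sum_{j\ge n}v_j\Big)\cdot q(r)-C(r)\Big]\ge H_n(z). \tag{7}$$

For $n=N$, they follow from the definition of $G_N$. Let $n<N$ and $y=z+v_n$. An action determines a new running sum $z'$ and, by induction, an expected feature vector $x'\in\partial H_{n+1}(z')$. Its payoff is $(y-z')\cdot x'\le G_n(y)$.

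Conversely, take any $\hat z$, any $\hat x\in\partial H_{n+1}(\hat z)$, and any $\eta\in(0,1)$. The organization can move the running sum to $z'=\hat z+\eta(y-\hat z)$. Monotonicity of the subdifferential gives $(y-\hat z)\cdot(x'-\hat x)\ge0$, so the payoff is at least $(1-\eta)(y-\hat z)\cdot\hat x$. The optimal payoff is therefore $G_n(y)$.

For an optimal action, $y'\mapsto(y'-z')\cdot x'$ is an affine minorant of $G_n$ that is exact at $y$. Thus $x'\in\partial G_n(y)$. Averaging over the action and over $v_n$ gives an element of $\partial H_n(z)$. Given the type and the action, the left side of (7) is at least $(y-z')\cdot x'+H_{n+1}(z')\ge G_n(y)$. Averaging proves (7), and the case $n=1$ gives $\mathrm{SW}\ge\Pi$. ∎

*2) Existence for $d=1$:* Primes denote right derivatives. We construct strategies under which the expected feature, when organization $n$ moves at running sum $z$, is $H_n'(z)$. Organization $N$ chooses an optimal plan with the largest $q(r)$.

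For $n<N$, write $H=H_{n+1}$. Since $H(z)\le\mathbb E[G_N(z+\sum_{j>n}v_j)]$, it vanishes at $-\infty$. The function $z\mapsto(y-z)H'(z)$ is upper semicontinuous on $(-\infty,y]$. It is at most $2H((y+z)/2)$, so it also vanishes at $-\infty$. It therefore has a largest maximizer on $(-\infty,y]$, which organization $n$ selects. Running sums above $y$ give nonpositive payoffs.

It remains to show that the resulting feature is $G_n'(y)$. It lies in $\partial G_n(y)$, so this is clear if $G_n'(y)=0$. Otherwise, take $y_j\downarrow y$ with maximizers $\hat z_j$. Then $H'(\hat z_j)\ge G_n'(y)>0$, so the sequence $\hat z_j$ is bounded. By upper semicontinuity, any limit point $\hat z$ is a maximizer for $y$ with $H'(\hat z)\ge G_n'(y)$. The largest maximizer satisfies the same inequality, as required.

*3) Existence for finite supports:* We show by backward induction that $G_n$ is polyhedral and that every $x\in\partial H_n(z)$ is the expected feature of some equilibrium of the game starting at $(n,z)$. Since $\partial H_n(z)=\sum_v\Pr(v_n=v)\,\partial G_n(z+v)$, it suffices to realize every element of $\partial G_n(y)$. For $n=N$, this is done by mixing over optimal plans.

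For $n<N$, write $H_{n+1}$ as a maximum of finitely many affine functions, where the $j$th has slope $x_j$ and is active on a nonempty polyhedron $P_j$. The linear program $\min_{z\in P_j}z\cdot x_j$ is bounded because $G_n(0)<\infty$, so it has a solution $\hat z_j$. Then $G_n(y)=\max_j(y-\hat z_j)\cdot x_j$. Let the note name a subgradient of $H_{n+1}$ at the new running sum, and let the successors play an equilibrium that realizes it. An invalid note selects a fixed equilibrium. Mixing over the optimal pairs $(\hat z_j,x_j)$ then realizes all of $\partial G_n(y)$. ∎

### B. Proof for Lemma 2

By independence, $h_{n+1}(t)=\mathbb E[H_{n+1}(v_1+\dots+v_n-tb)]$. Lemma 1 and (1) give

$$0\le h_1(t)\le\dots\le h_N(t)\le\mathbb E[(W-t)^+],$$

$$h_N(t)\ge\mathbb E[(W-\kappa t)^+]\ge\mathrm{OPT}-\kappa pt .$$

These inequalities imply (4) and $\Pi\le\mathrm{OPT}\le\Phi_N(\kappa p)$.

Each $h_n$ is convex and vanishes at $+\infty$. Hence $h_n(t)=\int_t^\infty D_n$, where $D_n\ge0$ is minus the right derivative of $h_n$ and is nonincreasing. The infimum defining $\Phi_n(u)$ is attained where $D_n$ crosses $u$, or at $t=0$ if $D_n\le u$ throughout. Thus

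$$\Phi_n(u)=\int_0^\infty\min\{u,D_n(t)\}\,dt=\int_0^u\big|\{t\ge0:D_n(t)>x\}\big|\,dx, \tag{8}$$

where $|\cdot|$ is Lebesgue measure.

Let $0\le s<t$ and $y=v_1+\dots+v_n$. Take any $\hat x\in\partial H_{n+1}(y-tb)$. The definition of $\mathcal M$ gives $G_n(y-sb)\ge(t-s)\,b\cdot\hat x$. Moreover, $b\cdot\hat x$ is at least minus the right derivative of $t\mapsto H_{n+1}(y-tb)$. Since $H_{n+1}$ is Lipschitz, this derivative commutes with expectation. We obtain

$$h_n(s)\ge(t-s)D_{n+1}(t).$$

This inequality is trivial for $s\ge t$. Consequently, if $D_{n+1}(t)>x>0$, then $xs+h_n(s)\ge xt$ for all $s\ge0$, which means that $t\le\Phi_n(x)/x$. By (8),

$$\Phi_{n+1}(u)\le\int_0^u\frac{\Phi_n(x)}{x}\,dx=\int_0^\infty\Phi_n(ue^{-s})\,ds .$$

Applying this for $n=k,k-1,\dots,1$ and using Tonelli's theorem gives (3). ∎

### C. Proof for Theorem 1

*1) Part (a):* Taking $t=\Delta\,\mathrm{OPT}/p$ in (4) gives

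$$\Phi_1(\kappa pe^{-s})\le\min\{\Pi,\ \kappa\Delta\,\mathrm{OPT}\,e^{-s}\}.$$

By Lemma 2, $\Pi=0$ would imply $\mathrm{OPT}=0$. Since $0<\Pi\le\mathrm{OPT}$, we can write $\Pi=\kappa\Delta\,\mathrm{OPT}\,e^{-\lambda}$ with $\lambda\ge0$. Apply (3) with $k=N-1$ and $u=\kappa p$, and split the integral at $s=\lambda$:

$$1\le\kappa\Delta\left(e^{-\lambda}\frac{\lambda^{N-1}}{(N-1)!}+Q_{N-1}(\lambda)\right)=\kappa\Delta\,Q_N(\lambda).$$

Hence $\lambda\le\lambda_N(\kappa\Delta)$, and $\mathrm{SW}\ge\Pi\ge\rho_N(\kappa\Delta)\,\mathrm{OPT}$.

*2) Part (b):* The case $\Delta=1$ is trivial. Otherwise, fix $\lambda>0$, let $\alpha=e^{-\lambda}$, and fix $\delta\in(0,\alpha)$. For $u\in(0,1]$, define

$$\xi_0(u)=\mathbf 1\{u\le\alpha\},\qquad \xi_j(u)=\frac1u\int_0^u\xi_{j-1},\qquad F_j(y)=\int_0^1(y+\xi_j(u)-\delta)^+du .$$

For $j\ge1$, the function $\xi_j$ is continuous and nonincreasing, with values in $[\alpha,1]$. By (6),

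$$\mathcal MF_j(y)=\sup_{0<u\le1}u\,(y+\xi_j(u)-\delta)^+=\max_{0\le u\le1}\int_0^u(y+\xi_{j-1}-\delta)=F_{j-1}(y). \tag{9}$$

Also, $\int_0^1\xi_j=\int_0^\alpha(\ln(1/u))^j/j!\,du=Q_{j+1}(\lambda)$. Therefore

$$F_j(0)=Q_{j+1}(\lambda)-\delta\ \ (j\ge1),\qquad F_0(y)=\alpha(y+1-\delta)^+\ \ (y\le\delta). \tag{10}$$

Let $v_1=\dots=v_{N-1}=0$ and $v_N=\xi_{N-1}(U)-\delta$, where $U$ is uniform on $(0,1]$. Then $H_N=F_{N-1}$, and (9) gives $H_1=F_0$. By Lemma 1, training occurs with probability $F_0'(0)=\alpha$ in every equilibrium. Since $0<W\le1$, we have $\mathrm{SW}\le\alpha$, $\mathrm{OPT}=Q_N(\lambda)-\delta$, and $\Delta_\infty\le1/\mathrm{OPT}$. Choosing $\lambda$ slightly below $\lambda_N(\Delta)$ and then $\delta$ small proves the claim. ∎

### D. Proof for Corollary 1

The ratio $C_n(r)/r$ is nondecreasing and $g(r)/r$ is decreasing. Hence $V(r)/g(r)$ is nonincreasing for $r\ge1$. With $Y=V(1)$, this gives $Y^+\le W\le\kappa Y^+$, and so $p=\Pr(Y>0)$.

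The variable $Y$ is an affine function of a log-concave random vector. By Prékopa's theorem that marginals of log-concave functions are log-concave [20], the function $S(t)=\Pr(Y>t)/p$ is log-concave. Since $S(0)=1$, we have $S(t+x)\le S(t)S(x)$ for $t,x\ge0$.

Let $I(t)=\int_t^\infty S$ and $a=I(0)$, so that $pa\le\mathrm{OPT}$. Integrating over $x$ gives $I(t)\le aS(t)$. Since $I'=-S$ almost everywhere, it follows that $I(t)\le ae^{-t/a}$. Thus $\mathbb E[(W-t)^+]\le\kappa pa\,e^{-t/(\kappa a)}$. Taking $t=\kappa as$ in (4) gives

$$\Phi_1(\kappa pe^{-s})\le\kappa^2\,\mathrm{OPT}\,(s+1)e^{-s}.$$

In (3) with $k=N-1$, use this bound for $s>\lambda$ and the bound $\Pi$ for $s\le\lambda$:

$$\mathrm{OPT}\le\Pi\frac{\lambda^{N-1}}{(N-1)!}+\kappa^2\,\mathrm{OPT}\big((N-1)Q_N(\lambda)+Q_{N-1}(\lambda)\big).$$

Since $Q_{N-1}\le Q_N$, the last term is at most $\mathrm{OPT}/2$ for $\lambda=\lambda_N(2\kappa^2N)$. For this $\lambda$, we also have $\lambda^{N-1}/(N-1)!\le1/\rho_N(2\kappa^2N)$. The claim follows from $\mathrm{SW}\ge\Pi$ and (5). ∎

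### E. Proof for Lemma 3 and Theorem 2(a)

*1) Lemma 3:* We use the quantile-halving idea of [5]. Write $Y=\zeta(U)$ with $\zeta$ nonincreasing and $U$ uniform. Let $t_0=+\infty$ and $t_i=-\zeta(2^{-i})$ for $i\ge1$, so that $t_i$ is nonincreasing. Since $Y\le-t_i$ for $U\in(2^{-i},2^{1-i}]$,

$$\mathbb E[(X+Y)^+]\le\sum_{i\ge1}2^{-i}\,\mathbb E[(X-t_i)^+]=\sum_{i\ge1}2^{1-i}(a_i+a_i'),$$

where

$$a_i=\mathbb E[(X-t_i)\mathbf 1\{t_i\le X<t_{i-1}\}],\qquad a_i'=(t_{i-1}-t_i)\Pr(X\ge t_{i-1}).$$

Here $a_i=0$ if $t_i=+\infty$, and $a_i'=0$ if $t_{i-1}=+\infty$. The equality holds because $a_i+a_i'=\mathbb E[(X-t_i)^+]-\mathbb E[(X-t_{i-1})^+]$.

Since $\Pr(Y\ge-t_i)\ge2^{-i}$, equation (6) gives $\sum_i2^{-i}a_i\le\mathbb E[(X+Y^\circ)^+]$. For $U\in(2^{-i-1},2^{-i}]$, we have $Y\ge-t_i$, so (6) gives $\mathbb E[(X^\circ+Y)^+\mid U]\ge a_i'$. Hence $\sum_i2^{-i-1}a_i'\le\mathbb E[(X^\circ+Y)^+]$. Combining the two bounds proves the lemma. ∎

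*2) The loss from $k$ markups:* By (6), the left derivative of $\mathcal MH$ is at most that of $H$. Thus $X^\circ$ is stochastically dominated by $X$. In the binary model,

$$h_n(t)=\mathbb E\big[\big(v_1+\dots+v_n+(v_{n+1}+(\cdots+v_N^\circ)^\circ)^\circ-t\big)^+\big].$$

Stochastic domination gives $D_n(t)\le\Pr(\sum_jv_j>t)\le p$. By (8), $\Phi_n(p)=h_n(0)$.

Since $(W-t)^+\le W^2/(4t)$, inequality (4) gives $\Phi_1(pe^{-s})\le\sqrt\Delta\,\mathrm{OPT}\,e^{-s/2}$. Suppose that $h_{k+1}(0)\ge\beta\,\mathrm{OPT}$ for some $k\ge1$ and $\beta\in(0,1]$. Split (3) at $\lambda$, and use $e^{-s/2}\le e^{-\lambda/4}e^{-s/4}$ for $s\ge\lambda$:

$$\beta\,\mathrm{OPT}\le\Pi\frac{\lambda^k}{k!}+4^k\sqrt\Delta\,e^{-\lambda/4}\,\mathrm{OPT}.$$

Choosing $\lambda=4\ln(2\cdot4^k\sqrt\Delta/\beta)$ yields

$$\Pi\ge\frac{\beta\,k!}{2\big(4\ln(2\cdot4^k\sqrt\Delta/\beta)\big)^k}\,\mathrm{OPT}. \tag{11}$$

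The case $k=N-1$ and $\beta=1$ proves the claim for every order.

*3) A good order:* We maintain two disjoint chains of organizations, represented by independent variables $X$ and $Y$. Let $Z$ be the sum of the unused types. Initially, $X$ and $Y$ are the types of two organizations, so $\mathbb E[(X+Y+Z)^+]=\mathrm{OPT}$.

The operation $\circ$ commutes with adding a constant. We may therefore apply Lemma 3 conditionally on $Z$ and average. It follows that one of the replacements $X\to X^\circ$ and $Y\to Y^\circ$ keeps at least one sixth of $\mathbb E[(X+Y+Z)^+]$. Make that replacement, and say that the chain has been *marked*. If it has now been marked $\lfloor N/2\rfloor$ times, stop. Otherwise, move one unused type from $Z$ to the variable of that chain, which leaves the sum unchanged, and repeat.

The process stops within $2\lfloor N/2\rfloor-1\le N-1$ steps. Step $i$ uses $i+1$ organizations, so there are enough of them.

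The chain that stops the process contains $\lfloor N/2\rfloor=N-1-\tau$ organizations. Place them last, in the reverse of the order in which they joined. Removing all marks from the other chain can only increase the expectation, by stochastic domination. The resulting order therefore satisfies

$$h_{\tau+1}(0)\ge6^{1-N}\,\mathrm{OPT}.$$

If $\tau=0$, this is already a bound on $\Pi$. Otherwise, apply (11) with $k=\tau$ and $\beta=6^{1-N}$. A uniformly random order equals this order with probability $1/N!$, and $\mathrm{SW}\ge0$ under all other orders. ∎

### F. Proof for Theorem 2(b)

For $N=2$, the claim is trivial because $\rho_1=1$. Let $N\ge3$, so that $\tau\ge1$. We call $N'=2\tau+1$ of the organizations *active*. If $N$ is even, the remaining organization has type zero.

*1) Continuity of $\mathcal M$:* Let $\mathcal C$ be the set of continuous, convex, nondecreasing functions on $(-\infty,1]$ that vanish at $-\infty$, with the supremum norm. The formula $\mathcal MH(y)=\sup_{z<y}(y-z)H'(z)$, where $H'$ is the right derivative, maps $\mathcal C$ into itself. The left derivative gives the same supremum. We claim that $\mathcal M$ is continuous on $\mathcal C$.

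Let $H^j\to H$ and fix $y$. For $z<y$, all limit points of $(H^j)'(z)$ lie in $\partial H(z)$. Hence $\liminf_j\mathcal MH^j(y)\ge\mathcal MH(y)$. For the reverse inequality, take near-maximizers $\hat z_j$ and pass to a subsequence converging in $[-\infty,y]$.

- If $\hat z_j\to-\infty$, the objective is at most $2H^j((y+\hat z_j)/2)\to0$.
- If $\hat z_j\to y$, it is at most $H^j(y)-H^j(\hat z_j)\to0$.
- If $\hat z_j\to z\in(-\infty,y)$, its upper limit is at most $(y-z)H'(z)$.

Thus $\mathcal MH^j\to\mathcal MH$ pointwise. The convergence is uniform because the functions are nonnegative and nondecreasing, and the limit is continuous and vanishes at $-\infty$.

*2) The target distribution:* Use the functions $F_j$ of Appendix C. By (10), we can choose $\lambda$ slightly below $\lambda_{\tau+1}(\Delta)$ and $\delta$ small so that

$$1/F_\tau(0)<\Delta,\qquad \alpha/F_\tau(0)<\rho_{\tau+1}(\Delta)+\varepsilon. \tag{12}$$

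Approximate the law of $\xi_\tau(U)-\delta$ by values $s_i\in(0,1]$ with probabilities $w_i>0$, indexed by $i\in\mathbb Z_M$. The function $F(y)=\sum_iw_i(y+s_i)^+$ can be made arbitrarily close to $F_\tau$ in $\mathcal C$.

*3) The secure computation:* Label the active organizations $1,\dots,N'$ for this step and the next. Fix a large integer $L$. Consider the finite abelian group whose elements list

- a residue $a_J\in\mathbb Z_M$ for each set $J$ of $\tau$ active organizations, and
- vectors $\sigma_1,\dots,\sigma_{N'-1}\in\mathbb Z_L^M$, which we read as integer vectors in $\{0,\dots,L-1\}^M$.

For such an element, define its *class* $i=\sum_Ja_J\in\mathbb Z_M$ and the integer vector $\sigma_{N'}=\mathbf 1_i-\sum_{n<N'}\sigma_n$, where $\mathbf 1_i$ is the $i$th standard basis vector.

Each active organization has an independent uniform group element as input. The outputs are computed from the sum of the inputs: organization $n$ receives $\sigma_n$ and every $a_J$ with $n\notin J$. Take a protocol for this function from Fact 1, and let $\nu$ be the law of the profile of views. The class is uniform under $\nu$, and two properties hold.

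(i) *The views of any $\tau+1$ active organizations determine the class.* No set $J$ contains all of them, so together they hold every $a_J$.

(ii) *For any set of at most $\tau$ active organizations, the laws of their joint views given two different classes are within total variation distance $2/L$.* Such a set misses some $a_J$, so its residues are independent of the class. If the set excludes organization $N'$, its vectors are independent of the class as well. Otherwise, it misses some uniform vector $\sigma_j$ with $j<N'$. A change of class is then offset by shifting two coordinates of $\sigma_j$ by one, which changes its law by at most $2/L$. This proves the claim for the outputs. The inputs of the set are independent of the sum of all inputs, so Fact 1 transfers the claim to the views.

*4) The independent priors:* Let $\Theta_n$ be the finite set of views of organization $n$ that occur in some execution. A view determines the output and the messages sent. Call a profile in $\prod_n\Theta_n$ *consistent* if the sent and received messages agree on every directed channel. By induction on the rounds, consistent profiles correspond bijectively to choices of inputs and tapes, an observation also used in [21]. Hence $\nu$ is uniform on the set $\mathcal E$ of consistent profiles.

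Number the directed channels $j=0,1,\dots$, and encode the message sequence on each channel injectively by an integer in $[0,P)$. For a view $\theta_n$, define

$$\ell_n(\theta_n)=\sum_{j\text{ leaving }n}P^j\,(\text{code sent on }j)-\sum_{j\text{ entering }n}P^j\,(\text{code received on }j).$$

In $\sum_n\ell_n$, the coefficient of each $P^j$ has absolute value below $P$. Thus $\sum_n\ell_n=0$ exactly on $\mathcal E$.

Choose $B>1+\sum_n\max_{\theta_n}|s\cdot\sigma_n(\theta_n)|$, where $s=(s_i)$, and let $\eta>0$. Draw the views independently, with

$$\Pr(\theta_n)\propto\eta^{\ell_n(\theta_n)}\prod_iw_i^{\sigma_{n,i}(\theta_n)},\qquad v_n=B\,\ell_n(\theta_n)+s\cdot\sigma_n(\theta_n).$$

There are three kinds of profiles.

- If $\sum_n\ell_n<0$, then $\sum_nv_n<-1$.
- A consistent profile of class $i$ has $\sum_nv_n=s_i$ and probability proportional to $w_i$. The law $\nu^w$ conditional on $\mathcal E$ therefore has density $Mw_i$ with respect to $\nu$ and does not depend on $\eta$.
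- The profiles with $\sum_n\ell_n>0$ have total probability $O(\eta)\Pr(\mathcal E)$. This remains true conditionally on any partial profile that extends to a consistent one.

The implied constants depend on everything except $\eta$. Since the values do not depend on $\eta$, we obtain, as $\eta\to0$,

$$\frac{p}{\Pr(\mathcal E)}\to1,\qquad \frac{\mathrm{OPT}}{\Pr(\mathcal E)}\to F(0),\qquad \frac{\mathbb E[W^2]}{\Pr(\mathcal E)}\to\sum_iw_is_i^2\le F(0). \tag{13}$$

*5) The limit $\eta\to0$:* Fix an order, and relabel the organizations accordingly. Give the inactive organization, if there is one, a constant view. For a prefix $\theta=(\theta_1,\dots,\theta_n)$ that extends to a consistent profile, define

$$G^\theta(y)=\frac{G_n(v_1+\dots+v_n+y)}{\Pr(\mathcal E\mid\theta)},\qquad y\le1 .$$

For $n=N$, this is $(y+s_i)^+$, where $i$ is the class. For $0\le n<N$, equation (2) gives

$$\frac{H_{n+1}(v_1+\dots+v_n+y)}{\Pr(\mathcal E\mid\theta)}=\mathbb E_{\nu^w}\big[G^{(\theta,\theta_{n+1})}(y)\,\big|\,\theta\big]+O(\eta),$$

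uniformly in $y\le1$. The error comes from views $\theta_{n+1}$ that admit no consistent completion. Indeed, Lemma 1 gives $G_{n+1}(z)\le\mathbb E[(z+v_{n+2}+\dots+v_N)^+]$, so such views contribute only through profiles with $\sum_j\ell_j>0$.

The operator $\mathcal M$ is continuous and commutes with translation and positive scaling. By backward induction, each $G^\theta$ converges in $\mathcal C$ as $\eta\to0$. Viewed as random functions under $\nu^w$, the limits satisfy

$$\widehat G_N(y)=(y+s_i)^+,\qquad \widehat G_n=\mathcal M\,\mathbb E_{\nu^w}[\widehat G_{n+1}\mid\theta_1,\dots,\theta_n].$$

The case $n=0$ gives $H_1/\Pr(\mathcal E)\to\mathbb E_{\nu^w}[\widehat G_1]$.

*6) The limit $L\to\infty$:* Let $n^*\in\{\tau+1,\tau+2\}$ be the position of the $(\tau+1)$th active organization. The operator $\mathcal M$ fixes each function $(y+s_i)^+$. By (i), $\widehat G_n(y)=(y+s_i)^+$ for all $n\ge n^*$.

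By (ii), the conditional law of the class given the first $n^*-1$ views converges in probability to the uniform law under $\nu$. It therefore converges in probability to $w$ under $\nu^w$. Hence

$$\mathbb E_{\nu^w}[\widehat G_{n^*}\mid\theta_1,\dots,\theta_{n^*-1}]\to F$$

in probability in $\mathcal C$. All the functions $\widehat G_n$ are bounded by $2$. Continuity of $\mathcal M$ and bounded convergence then give, by backward induction, $\widehat G_n\to\mathcal M^{n^*-n}F$ in probability for $n<n^*$. In particular, $\mathbb E_{\nu^w}[\widehat G_1]\to\mathcal M^{n^*-1}F$.

*7) The welfare bound:* By (9) and (10), both $\mathcal M^\tau F_\tau=F_0$ and $\mathcal M^{\tau+1}F_\tau=\mathcal MF_0$ equal $\alpha(y+1-\delta)^+$ for $y\le\delta$. Fix $\varepsilon'>0$. Choose $F$ close to $F_\tau$, then $L$ large, and then $\eta$ small. Since there are finitely many orders, we can ensure for all of them that

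$$\frac{H_1(\delta)-H_1(0)}{\delta}\le(\alpha+\varepsilon')\Pr(\mathcal E).$$

By Lemma 1 and convexity, the left side bounds the probability of training in every equilibrium. We have $W\le1$ on $\mathcal E$, and the other profiles contribute at most $O(\eta)\Pr(\mathcal E)$ to the welfare. For small $\eta$, it follows that $\mathrm{SW}\le(\alpha+2\varepsilon')\Pr(\mathcal E)$.

The inequalities in (12) are strict. Together with (13), they give $\Delta_2\le\Delta$ and $\mathrm{SW}\le(\rho_{\tau+1}(\Delta)+\varepsilon)\,\mathrm{OPT}$ once the approximation errors are small enough. ∎

### G. Proof for Proposition 3

Every type can imitate every other type. The equilibrium payoff of organization $n$ is therefore convex in $u_n$, with subgradient $\bar g_n(u)=\mathbb E[g(r)\mid u_n=u]$ at $u$. It is nonnegative by P2, so its expectation is at least

$$\int_0^\infty\bar g_n(u)e^{-u/\mu}\,du=\mu\,\mathbb E[g(r)].$$

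By P3, $\mathrm{SW}\ge N\mu\,\mathbb E[g(r)]$. Let $S=\sum_nu_n$ and $\Psi(s)=\max_r\{sg(r)-C(r)\}$. Then

$$\mathrm{SW}\le N\,\mathrm{SW}-N(N-1)\mu\,\mathbb E[g(r)]\le N\,\mathbb E[\Psi(S-(N-1)\mu)].$$

The function $\Psi$ is nonnegative and vanishes for $s\le s_0$. The density of $S$ is proportional to $s^{N-1}e^{-s/\mu}$. For $s\ge s_0$, its value at $s+(N-1)\mu$ is at most $e^{1-N}(1+(N-1)\mu/s_0)^{N-1}$ times its value at $s$. Since $\mathrm{OPT}=\mathbb E[\Psi(S)]$, the result follows. ∎

## References

[1] M. Tang and V. W. S. Wong, "An incentive mechanism for cross-silo federated learning: A public goods perspective," in *Proc. IEEE INFOCOM*, 2021.

[2] M. Walker, "A simple incentive compatible scheme for attaining Lindahl allocations," *Econometrica*, vol. 49, no. 1, 1981.

[3] R. B. Myerson and M. A. Satterthwaite, "Efficient mechanisms for bilateral trading," *J. Econ. Theory*, vol. 29, no. 2, 1983.

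[4] G. J. Mailath and A. Postlewaite, "Asymmetric information bargaining problems with many agents," *Rev. Econ. Stud.*, vol. 57, no. 3, 1990.

[5] Y. Deng, J. Mao, B. Sivan, and K. Wang, "Approximately efficient bilateral trade," in *Proc. ACM STOC*, 2022.

[6] Y. Fei, "Improved approximation to first-best gains-from-trade," in *Proc. WINE*, 2022.

[7] X. Bei, W. Wu, and S. Zhou, "The power of simple mechanisms: A tight $e$-approximation for gains from trade in matching markets," *arXiv:2609.37997*, 2026.

[8] Z. Liu, Y. Qin, Z. Ren, and Z. Wang, "Second-best bilateral trade is 1/2 efficient," *arXiv:2606.03849*, 2026.

[9] X. Bei, B. Li, W. Wu, and S. Zhou, "Second-best gains from trade in matching markets," *arXiv:2609.18724*, 2026.

[10] D. Bergemann, Y. Cai, K. Wang, J. Wu, and R. Xu, "Second-best trade is half efficient in multidimensional markets," *arXiv:2611.14489*, 2026.

[11] H. R. Varian, "Sequential contributions to public goods," *J. Public Econ.*, vol. 53, no. 2, 1994.

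[12] J. J. Spengler, "Vertical integration and antitrust policy," *J. Political Economy*, vol. 58, no. 4, 1950.

[13] R. P. McAfee and J. McMillan, "Organizational diseconomies of scale," *J. Econ. & Management Strategy*, vol. 4, no. 3, 1995.

[14] Z. Neeman, "The effectiveness of English auctions," *Games and Economic Behavior*, vol. 43, no. 2, 2003.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[16] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, no. 1, 1981.

[17] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," in *Proc. ACM STOC*, 1988.

[18] G. Asharov and Y. Lindell, "A full proof of the BGW protocol for perfectly secure multiparty computation," *J. Cryptology*, vol. 30, no. 1, 2017.

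[19] L. Blumrosen and Y. Mizrahi, "Approximating gains-from-trade in bilateral trading," in *Proc. WINE*, 2016.

[20] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[21] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Zero-knowledge from secure multiparty computation," in *Proc. ACM STOC*, 2007.
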